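# Almost every bounded trajectory identifies almost every analytic flow in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does one trajectory determine a dynamical system when no dictionary of candidate terms is given? We draw a real-analytic vector field from a nondegenerate Gaussian measure, on a space rich enough to approximate polynomial fields, and compare it with all other analytic fields. In dimensions two and three we prove that, almost surely, almost every bounded trajectory determines the field on the whole state space from an arbitrarily short noiseless record. Chaos is not needed. Among trajectories bounded in both time directions, the exceptions are exactly the equilibria, the periodic orbits and, in dimension three, the trajectories dense in an invariant analytic two-torus. In every dimension, the almost-everywhere conclusion holds for bounded trajectories whose limit set carries an ergodic measure with at most one zero Lyapunov exponent, or contains a normally hyperbolic, reducible quasi-periodic torus. The remaining cases in dimension four and above are left open.

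*Keywords:* system identification | analytic vector fields | sets of uniqueness | Gaussian measures | invariant tori

---

How much must be assumed about a physical law before one experiment can reveal it? Equation discovery usually starts from a finite dictionary of candidate terms [1]. In that setting, Boullé, Halikias, Otto and Townsend proved a zero-one law: the coefficients are determined either by almost every experiment or by none [2, 3]. Related theorems treat finitely many parameters that enter nonlinearly [4, 5]. For an unforced dynamical system, these results leave two questions open. They do not say which alternative holds, and they do not exclude a different law, outside the dictionary, that produces the same data.

Without a dictionary, identification among analytic laws means that no nonzero analytic function vanishes on the trajectory [6]. The closest earlier work is by Shumaylov et al. [7]. They establish this property for chaotic attractors of Hausdorff dimension greater than $d-1$ in $\mathbb R^d$, and for almost every approaching trajectory when the dimension exceeds $d-2$. They also note that a linear spiral is identifiable and that a conserved quantity prevents identification, and they argue that chaos is almost necessary. Their criteria apply to individual systems and do not describe typical ones.

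For polynomial laws, theorems of Jouanolou [8] and of Coutinho and Pereira [9] exclude invariant algebraic varieties of generic foliations. Analytic sets are far more plentiful: every periodic orbit is one, and so is every analytic KAM torus. The generic absence of conserved quantities [10] does not settle the matter either, because KAM tori can fill positive volume without being level sets of an analytic function.

We determine what happens for typical analytic flows in dimensions two and three. In higher dimensions we cover the standard steady, periodic, quasi-periodic and chaotic regimes.

## Results

The state space $M$ is a connected real-analytic manifold of dimension $d\ge2$, without boundary, embedded as a closed subset of $\mathbb R^n$. The main example is $M=\mathbb R^d$. We observe the solution of

$$\dot x(t)=X(x(t)),\qquad x(0)=x,$$

on a time interval of positive length. The state $x$ *identifies* $X$ if no other analytic vector field on $M$ has this solution. Otherwise $x$ and its trajectory are *degenerate*. Competing fields are subject to no bound on their size or radius of convergence.

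Let $I(x)$ be the ideal of analytic functions on $M$ that vanish on the trajectory, and let $Z(x)$ be its zero set. By analyticity in time, neither depends on the observation interval. Then

$$x\text{ is degenerate}\iff I(x)\ne0.$$

Indeed, the components of the difference of two fields that fit the data lie in $I(x)$. Conversely, $X+hV$ fits the data for every $h\in I(x)$ and every analytic field $V$.

We call a separable Banach space $\mathcal X$ of analytic vector fields *admissible* if there is a complex neighborhood $\Omega$ of $M$ such that:

- $\mathcal X$ embeds continuously in the holomorphic fields on $\Omega$, with the topology of locally uniform convergence;
- the closure of $\mathcal X$ in that topology contains the tangential part of every real polynomial field on $\mathbb R^n$.

Throughout, $\gamma$ is any nondegenerate Gaussian measure, with any mean, on an admissible space. On $\mathbb R^d$ one may take the series $e^{-x\cdot x/2}\sum_m c_mx^m/\sqrt{m!}$ with $\sum_m2^{-|m|}|c_m|^2<\infty$. This covers any polynomial system perturbed by a squared-exponential Gaussian process of arbitrarily small amplitude.

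A set is *thin* if it lies in a countable union of zero sets of nonzero analytic functions on $M$. Thin sets are meager and have zero volume.

**Theorem 1 (Identification without a dictionary).** *Let $d\in\{2,3\}$. For $\gamma$-almost every $X$, the following hold.*

*i) The degenerate states with bounded forward trajectory form a thin set.*

*ii) A trajectory that is bounded for all $t\in\mathbb R$ is degenerate if and only if its closure is an analytically embedded torus of dimension less than $d$. Here points and circles count as tori.*

Thus, if the initial state is drawn from any density, the probability of a bounded trajectory that fails to identify $X$ is zero. When $M$ is compact, part ii) classifies all trajectories.

For higher dimensions we need two terms. A *closed orbit* is an equilibrium or a periodic orbit. A *hyperbolic Floquet torus* is a smooth invariant torus of dimension $2\le k<d$ with smooth tubular coordinates $(\theta,y)\in\mathbb T^k\times\mathbb R^{d-k}$ in which

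$$\dot\theta=\omega+O(|y|),\qquad \dot y=Ay+O(|y|^2).\tag{1}$$

Here $\omega$ has rationally independent entries, and $A$ is a constant matrix with no eigenvalue on the imaginary axis. The quasi-periodic attractors of dissipative KAM theory are of this kind [11].

**Theorem 2 (Arbitrary dimension).** *Let $d\ge2$. For $\gamma$-almost every $X$, the following hold.*

*i) Consider the states with bounded forward trajectory whose forward limit set either supports an ergodic measure with at most one zero Lyapunov exponent, counted with multiplicity, or contains a hyperbolic Floquet torus. The degenerate states among them form a thin set.*

*ii) If a trajectory is not a closed orbit, and its forward and backward limit sets each contain a closed orbit, then it identifies $X$.*

There is no condition on the dimension of the attractor. For example, almost every trajectory converging to a stable equilibrium identifies the law, even in other basins of attraction.

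The determinant argument of [2] has no counterpart here, because the function vanishing on a trajectory ranges over an infinite-dimensional space and may depend irregularly on $(X,x)$. We instead count the possible sets $Z(x)$.

**Lemma 1 (Rigidity).** *Almost every $X$ has countably many closed orbits and hyperbolic Floquet tori. For each such set $W$, only countably many distinct ideals $I(x)$ satisfy $W\subset Z(x)$.*

**Lemma 2 (Invariant tori).** *If $d=3$, almost every $X$ has only countably many smooth invariant two-tori on which the flow is minimal, that is, on which every orbit is dense.*

Lemma 1 rests on the fact that nonresonant eigenvalues force invariant ideals to be monomial, an idea familiar from algebraic dynamics [8, 12]. For Theorem 2 i), we show that a measure with at most one zero exponent produces a closed orbit inside $Z(x)$.

Lemma 2 needs no hyperbolicity and no arithmetic condition. Under a transverse perturbation, tori belonging to different parameter values are disjoint, as are the limit cycles in Duff's rotated families [13]. This makes the parameter a Lipschitz function of the position of the torus, and almost every level set of that function is finite. Schwartz's classification of minimal sets on surfaces [14] then shows that the two lemmas account for every bounded degenerate trajectory when $d\le3$.

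## Discussion

Theorem 1 selects the alternative in the zero-one law of [2], for almost every flow with $d\le3$ whose bounded forward trajectories fill positive volume. Recovery succeeds, and one trajectory works for every linearly independent analytic dictionary at once. This applies, for instance, to the Lorenz system plus a small squared-exponential Gaussian field, for any positive parameters, chaotic or not.

Neither typicality nor boundedness can simply be dropped. A nonconstant analytic conserved quantity makes every state degenerate [7]. A trajectory that tends to infinity in both time directions is a properly embedded analytic curve, and so is degenerate as well. The theorems concern almost every field and do not certify a prescribed one.

Identification implies consistency as noise vanishes. Suppose that $x$ identifies $X$, that the fields $X_j$ are locally uniformly bounded on a fixed complex neighborhood of $M$, and that their trajectories converge uniformly to the observed one. By Montel's theorem, every subsequence has a further subsequence converging to a field that fits the data. Hence $X_j\to X$ locally uniformly on $M$. We claim no rate.

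It also gives recovery from one scalar sensor. Let $M$ be compact, let $x$ identify $X$, and let $h$ be an analytic function such that $\Phi=(h,Xh,\dots,X^Nh)$ is an embedding for large $N$, as in Takens' theorem [15]. Suppose a second compact connected analytic system, with such a sensor and with $\dim M'\le\dim M$, produces the same scalar record. Write $\Phi'(M')$ as the zero set of an analytic function $g$. Then $g\circ\Phi\in I(x)=0$, so $\Phi(M)\subset\Phi'(M')$, and the dimensions force equality. The two fields now share an identifying trajectory, so the systems are analytically conjugate.

We have not proved Theorem 1 i) for $d\ge4$. By Theorem 2, a counterexample would require limit sets on which every ergodic measure has at least two zero exponents. Other open problems are quantitative stability and versions for structured families, such as second-order equations.

## Materials and Methods

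Complete proofs are in the Supporting Information. Besides standard facts about ordinary differential equations, Lyapunov exponents and local analytic rings, they use the following results.

- **Slicing** [16]. A universally measurable set is $\gamma$-null if it has Lebesgue measure zero in every translate of some finite-dimensional subspace of the Cameron–Martin space. Souslin sets, which include projections of Borel subsets of Polish spaces, are universally measurable.
- **Frisch** [17]. The ring of functions analytic near a closed cube is Noetherian.
- **Cartan** [18]. Every stalk of a coherent analytic sheaf on $M$ is generated by global sections. Every properly embedded analytic submanifold is the zero set of a global analytic function.
- **Siegel** [19, Ch. 5]. A holomorphic germ of a vector field at a zero, or of a diffeomorphism at a fixed point, is holomorphically linearizable if its eigenvalues satisfy the corresponding inequality in (S1) below.
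- **Katok's closing lemma** [20], in its version for flows [21]. Suppose a smooth flow has an ergodic measure with exactly one zero exponent, whose support is compact and contains no equilibrium. Then every neighborhood of the support contains a hyperbolic periodic orbit.
- **Schwartz** [14]. A compact minimal set of a $C^2$ flow on a surface is a closed orbit or a torus that is a component of the surface.

The last two results reduce to the case of closed manifolds by cutting off the field and doubling a compact neighborhood.

---

## Supporting Information

### 1. Gaussian vector fields

By nondegeneracy, there is a countable set $\mathcal D$ of nonzero Cameron–Martin vectors that is dense in $\mathcal X$. By admissibility and the Weierstrass theorem, $\mathcal D$ is also dense among smooth vector fields, for $C^\infty$ convergence on compact sets. We write $X_s=X+sY$, and denote the flows of $X$ and $X_s$ by $\phi_t$ and $\phi_t^s$.

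The first lemma says that, almost surely, any structure carried by $X$ survives along a sequence of perturbations.

**Lemma S1 (Persistence).** *Let $\mathcal P$ be a Polish space and let $\mathcal S\subset\mathcal X\times\mathcal P$ be Borel. Almost every $X$ has the following property. Whenever $(X,w)\in\mathcal S$ and $Y\in\mathcal D$, there are a sequence of nonzero $s\to0$ and points $w_s\to w$ with $(X_s,w_s)\in\mathcal S$.*

*Proof.* For $O$ in a countable base of $\mathcal P$, let $F_O$ be the projection of $\mathcal S\cap(\mathcal X\times O)$ to $\mathcal X$. If the property fails at $X$, then for some $O$, some $Y\in\mathcal D$ and some rational $\delta>0$,

$$X\in F_O\setminus\bigcup_{0<|s|<\delta}(F_O-sY).$$

This is a difference of Souslin sets, and it meets every line parallel to $Y$ in a discrete set. It is null by slicing. ∎

The next lemma is a measure-theoretic Kupka–Smale statement of a standard kind; compare [22].

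**Lemma S2 (Closed orbits).** *For almost every $X$, the eigenvalues $\lambda$ at each equilibrium and the eigenvalues $\rho$ of the first-return map of each periodic orbit satisfy*

$$|m\cdot\lambda|\ge c|m|^{-\nu},\qquad|\rho^m-1|\ge c|m|^{-\nu}\tag{S1}$$

*for all nonzero integer vectors $m$, where $c,\nu>0$ depend on the orbit. In particular, the closed orbits are hyperbolic and there are countably many.*

*Proof.* The real matrices whose spectrum violates either condition form a Lebesgue null Borel set. Indeed, where the spectrum is simple, the map to the real eigenvalues and the real and imaginary parts of the complex pairs is a submersion, and almost every real vector is Diophantine. For the second condition, use logarithms of moduli and arguments modulo $2\pi$.

Let $p$ be periodic for $X$ with least period $T$. For $X'$ near $X$, let $P_{X'}$ be the return map to a small transversal at $p$. In a flow box around an arc of the orbit, where $X=\partial_t$, consider perturbations equal to $\beta(t)(a+By)\cdot\partial_y$ near the axis, with $\beta$ a bump function. They realize every first variation of $(P(p),DP(p))$. By density, finitely many elements of $\mathcal D$ span a space $E$ such that

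$$(X',z)\longmapsto\big(P_{X'}(z)-z,\ DP_{X'}(z)\big)$$

has surjective derivative in the directions of $E$, throughout a neighborhood of $(X,p)$.

For $X'$ in a translate of $E$, the pairs $(X',z)$ in this neighborhood with $P_{X'}(z)=z$ form a manifold of dimension $\dim E$, on which $DP$ is a submersion. The pairs violating (S1) are null in this manifold, so their projection to the translate is null. Slicing gives a $\gamma$-null set.

The triples $(X,p,T)$ form a second countable space, so countably many neighborhoods suffice. For equilibria, apply the same argument to $(X'(z),DX'(z))$.

Finally, (S1) implies hyperbolicity, and a hyperbolic closed orbit is isolated among those of nearby period. This gives countability. ∎

### 2. Invariant ideals

Let $K\subset M$ be a union of trajectories, $J$ the ideal of analytic functions vanishing on $K$, and $\mathcal J$ the ideal sheaf generated by $J$. By Frisch's theorem, near each point $\mathcal J$ is generated by a finite vector $h$ of elements of $J$. In particular, it is coherent.

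Since $XJ\subset J$, locally $Xh=Qh$ for an analytic matrix $Q$. Thus $h\circ\phi_t=C_th$ for small $t$, with $C_t$ invertible and analytic. Iterating gives

$$\phi_t^*\mathcal J_{\phi_t(p)}=\mathcal J_p.\tag{S2}$$

We write $\mathcal I(x)$ for the sheaf generated by $I(x)$. We also use Krull's intersection theorem: every ideal $\mathfrak a$ of analytic germs satisfies $\bigcap_r(\mathfrak a+\mathfrak m^r)=\mathfrak a$, where $\mathfrak m$ is the maximal ideal.

**Lemma S3 (One stalk determines the ideal).** *If $p\in Z(x)\cap Z(x')$ and $\mathcal I(x)_p=\mathcal I(x')_p$, then $I(x)=I(x')$.*

*Proof.* Let $g\in I(x')$, and let $h_1,\dots,h_q\in I(x)$ generate the common stalk. The sheaf of germs $a$ with $ag\in(h_1,\dots,h_q)$ is coherent and contains $1$ at $p$. By Cartan's theorem it has a global section $a$ with $a(p)\ne0$.

The product $ag$ vanishes on the trajectory of $x$. The factor $a$ does not vanish identically there, because $p\in Z(x)$. Analyticity in time gives $g\in I(x)$. The other inclusion is symmetric. ∎

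**Lemma S4 (Regular points).** *Suppose that $K$ is nonempty and $J\ne0$. Let $r$ be the maximum over $p\in K$ of the rank of $\{dh(p):h\in J\}$, and let $K_0\subset K$ be the set where it is attained. Then $r\ge1$, and $K_0$ is invariant and open in $K$. Near each point of $K_0$, any $r$ elements of $J$ with independent differentials generate $\mathcal J$.*

*Proof.* Openness is clear, and invariance follows from (S2). At $p\in K_0$, complete such elements $h_1,\dots,h_r$ to local coordinates $(h_1,\dots,h_r,v)$.

For $g\in J$, the form $dg\wedge dh_1\wedge\dots\wedge dh_r$ vanishes on $K$. Its values on global analytic vector fields therefore lie in $J$. These fields span every tangent space, so $\partial g/\partial v_i\in\mathcal J_p$.

Hence $\mathcal J_p$ is closed under differentiation in $v$. All its elements vanish at $p$, so they vanish on $\{h_1=\dots=h_r=0\}$. Thus $\mathcal J_p=(h_1,\dots,h_r)$, and the same holds nearby by coherence. If $r=0$, this would give $J=0$. ∎

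**Lemma S5 (Closing inside an analytic set).** *If $x$ is degenerate and $Z(x)$ carries a compactly supported ergodic measure $\mu$ with at most one zero exponent, then $Z(x)$ contains a closed orbit.*

*Proof.* Let $K=\operatorname{supp}\mu$. Then $J\supset I(x)$, so the zero set of $J$ lies in $Z(x)$. We may assume that $K$ contains no equilibrium. By ergodicity, $\mu(K_0)=1$.

Choose $h=(h_1,\dots,h_q)$ in $J$ generating $\mathcal J$ on a neighborhood $U$ of $K$ without equilibria. A partition of unity gives a smooth matrix $Q$ on $U$ with $Xh=Qh$.

Near one point of $K_0$, Lemma S4 expresses $q-r$ of the $h_i$ in terms of the others. This gives a matrix $R$ with $Rh=0$ there, and $\ker R=\operatorname{im}dh$ at nearby points of $K$. Let $\chi\ge0$ be a cutoff supported in that neighborhood and positive at the point, so that $\int\chi\,d\mu>0$. For $\kappa>0$, put

$$Q_\kappa=Q-\kappa\chi R^\top R,\qquad\text{so that}\qquad Xh=Q_\kappa h.$$

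We claim that, for large $\kappa$, the cocycle $\dot w=Q_\kappa w$ has no zero exponent over $\mu$. Differentiating $Xh=Q_\kappa h$ along $K_0$ shows that $\operatorname{im}dh$ is an invariant subbundle, isomorphic to $TM/\ker dh$. Its exponents are nonzero, because the only zero exponent of $\mu$ belongs to the direction $X\in\ker dh$. The component $w^\perp$ of a solution orthogonal to $\operatorname{im}dh$ satisfies

$$\tfrac12\tfrac d{dt}|w^\perp|^2=\langle w^\perp,Q_\kappa w^\perp\rangle\le(C-c\kappa\chi)|w^\perp|^2,$$

with $C,c>0$ independent of $\kappa$. By the ergodic theorem, the exponents on the quotient are negative for large $\kappa$. This proves the claim.

Consequently $\mu\times\delta_0$ has exactly one zero exponent for the flow

$$\dot z=X(z),\qquad\dot w=Q_\kappa(z)w$$

on $U\times\mathbb R^q$. The closing lemma gives a hyperbolic periodic orbit $(z(t),w(t))$. Its monodromy is block triangular. The eigenvalue $1$ is algebraically simple and already occurs in the $z$ block, so it does not occur in the $w$ block. But $h(z(t))$ solves the $w$ equation with the same period. Hence $h(z(t))=0$, and this orbit lies in $Z(x)$. ∎

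### 3. Proof of Lemma 1

**A. Closed orbits.** Let $X$ satisfy Lemma S2, and fix a point $p$ on a closed orbit.

At an equilibrium, Siegel's theorem gives holomorphic coordinates $u_1,\dots,u_d$ centered at $p$ with

$$Xu_i=\lambda_iu_i.\tag{S3}$$

At a periodic point, linearize the return map and extend its coordinates to a flow box. This gives holomorphic coordinates $(u_1,\dots,u_{d-1},t)$ with $X=\partial_t$ and

$$Xu_i=0,\qquad u_i\circ\phi_\tau=\rho_iu_i\tag{S4}$$

near $p$, for every $\tau$ sufficiently close to the period.

In both cases, *the complexified stalk $\mathcal I(x)_p$ is generated by monomials in $u$.* At an equilibrium, its image modulo $\mathfrak m^r$ is invariant under $X$. By (S1), $X$ acts on monomials with distinct eigenvalues, so this image is spanned by monomials. Krull's theorem gives the assertion.

At a periodic point, the identity $h(u,t)=C(u,t)h(u,0)$ shows that the stalk is generated by its restriction to $t=0$. By (S2), this restriction is invariant under $u_i\mapsto\rho_iu_i$. The numbers $\rho^m$ are distinct, so the same argument applies.

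Monomial ideals are finitely generated, so there are countably many. Lemma S3 now proves Lemma 1 for closed orbits.

**B. Floquet tori are countable and nonresonant.** The data in (1) consist of a smooth tubular embedding $\Theta$, a vector $\omega$ and a matrix $A$. They range over a Polish space, and the defining conditions are Borel.

Suppose that $X_s$ has such data converging to those of $X$. In the coordinates of $X$, its torus is a graph $y=\xi_s(\theta)$ with $\xi_s\to0$ in $C^\infty$. Write

$$X=\big(\omega+F_1(\theta,y)y,\ Ay+F_2(\theta,y)(y,y)\big),\qquad Y=(Y^\theta,Y^y).$$

Invariance of the graph reads

$$(\omega\cdot\partial_\theta-A)\xi_s=s\big(Y^y-D\xi_s\,Y^\theta\big)+\big[F_2(\xi_s,\cdot)-D\xi_s\,F_1\big]\xi_s.\tag{S5}$$

Since $A$ is hyperbolic, the operator on the left has a bounded inverse on every $C^r$. The bracket tends to zero in every $C^r$, so the last term can be absorbed.

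Taking $Y=0$ shows that $\xi_s=0$ eventually. For fixed $X$, the torus is therefore a locally constant function of its data. By second countability, there are countably many tori.

For general $Y$, (S5) gives

$$\xi_s/s\to(\omega\cdot\partial_\theta-A)^{-1}Y^y(\cdot,0)\quad\text{in }C^\infty.$$

In the coordinates $(\theta,y-\xi_s(\theta))$, the field $X_s$ thus has tangential part $\omega+sa(\theta)+o(s)$ and normal linear part $A+sB(\theta)+o(s)$. The means $(\bar a,\bar B)$ depend linearly and continuously on the smooth field $Y$. They equal $(a_0,B_0)$ when $Y=(a_0,B_0y)$ near the torus. Their values for $Y\in\mathcal D$ are therefore dense.

The Floquet coordinates of $X_s$ provide an invariant probability measure converging to Haar measure. They also provide matrices $P_s(\theta)$, converging to the identity, such that

$$\tfrac d{dt}P_s=(A+sB+o(s))P_s-P_sA_s.$$

Average this equation and the equation for $\dot\theta$ against that measure, and write $\bar P_s$ for the average of $P_s$. We obtain

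$$\omega_s=\omega+s\bar a+o(s),\qquad\bar P_sA_s\bar P_s^{-1}=A+s\bar B+o(s).\tag{S6}$$

We deduce that, almost surely, on every hyperbolic Floquet torus the eigenvalues $\lambda$ of $A$ satisfy

$$m\cdot\lambda+\mathrm i\,l\cdot\omega\ne0\qquad(0\ne m\in\mathbb Z^{d-k},\ l\in\mathbb Z^k).\tag{S7}$$

Fix $(m,l)$. The product of the left side over all orderings of the eigenvalues is a nonzero polynomial $G(\omega,A)$, invariant under conjugation of $A$. Apply Lemma S1 to the Floquet data with $G=0$.

If a field satisfying that lemma had such data, (S6) would show that the lowest nonzero homogeneous term of $G$ at $(\omega,A)$ vanishes at $(\bar a,\bar B)$ for every $Y\in\mathcal D$. This contradicts density and proves (S7).

**C. Ideals along a Floquet torus.** Assume (S7). The eigenvalues of $A$ are then simple, and we use complex coordinates $y$ that diagonalize it. By Fourier expansion, a smooth function $c$ on the torus satisfies

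$$\big(\omega\cdot\partial_\theta+(m'-m)\cdot\lambda\big)c=0,\quad m\ne m'\qquad\Longrightarrow\qquad c=0.\tag{S8}$$

Let $\hat I$ be the ideal generated by the Taylor series of $I(x)$ in $C^\infty(\mathbb T^k,\mathbb C)[[y]]$, and let $\mathfrak n=(y)$. Finitely many elements of $I(x)$ generate $\mathcal I(x)$ near the torus. By (S2) and a partition of unity, $\hat I$ is invariant under the flow as well as under $X$.

Let $L^r$ be the $C^\infty(\mathbb T^k)$-module of degree-$r$ parts of elements of $\hat I\cap\mathfrak n^r$. It is invariant under the flow of

$$X_0=\omega\cdot\partial_\theta+\sum_i\lambda_iy_i\partial_{y_i}.$$

The fibers of $L^r$ have maximal dimension on a nonempty open invariant subset of the torus, and hence everywhere. So $L^r$ is the module of sections of a smooth subbundle. For the same reason, this subbundle is everywhere a graph over one coordinate subspace. The entries of the graph vanish by (S8).

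Thus every $L^r$ is spanned by monomials. Together these monomials form a monomial ideal, for which there are countably many possibilities.

Suppose that $\hat I$ and $\hat I'$, arising from $x$ and $x'$, have the same modules $L^r$. We show by induction that $\hat I+\mathfrak n^r=\hat I'+\mathfrak n^r$ for all $r$. The case $r=0$ is trivial.

Assume equality for $r$. Given $g\in\hat I$, choose $g'\in\hat I'$ with $g-g'\in\mathfrak n^r$. Let $\Psi(g)$ be the degree-$r$ part of $g-g'$, modulo $L^r$. The map $\Psi$ is well defined and $C^\infty(\mathbb T^k)$-linear. It satisfies $\Psi(Xg)=X_0\Psi(g)$ and vanishes on $\hat I\cap\mathfrak n^r$.

Suppose that $\Psi$ vanishes on $\hat I\cap\mathfrak n^{j+1}$, where $j<r$. If $g\in\hat I$ has lowest-order part $y^m$ with $|m|=j$, then $(X-m\cdot\lambda)g\in\hat I\cap\mathfrak n^{j+1}$. Hence $(X_0-m\cdot\lambda)\Psi(g)=0$, and (S8) gives $\Psi(g)=0$. Such elements span $\hat I\cap\mathfrak n^j$ modulo $\hat I\cap\mathfrak n^{j+1}$.

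Descending in $j$ gives $\Psi=0$, that is, $\hat I\subset\hat I'+\mathfrak n^{r+1}$. Symmetry completes the induction.

Finally, expand at a fixed point $p$ of the torus. The stalks $\mathcal I(x)_p$ and $\mathcal I(x')_p$ agree modulo every $\mathfrak m^r$, so they agree by Krull's theorem. If the torus lies in both $Z(x)$ and $Z(x')$, Lemma S3 gives $I(x)=I(x')$. This proves Lemma 1. ∎

### 4. Proof of Lemma 2

The space of smooth embeddings $\mathbb T^2\to M$ is second countable. It suffices to show that each embedding has a neighborhood containing, almost surely, only finitely many minimal invariant tori.

If the torus is one-sided, nearby tori are sections of a nontrivial line bundle, so any two of them intersect. Distinct minimal sets are disjoint, so there is at most one.

Otherwise, choose tubular coordinates $(\theta,y)\in\mathbb T^2\times[-1,1]$ and a field $Y\in\mathcal D$ close to $\partial_y$ on the tube. Take the neighborhood so small that its tori are graphs $y=g(\theta)$ with

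$$|g|<1,\qquad|dg|<1,\qquad(dy-dg)(Y)\ge\tfrac12\ \text{ on the tube}.$$

Fix $X$ and $N>0$. Let $\mathcal G$ be the set of pairs $(s,g)$, with $|s|\le N$ and $g$ as above, for which the graph of $g$ is invariant and minimal under $X_s$.

*Distinct pairs have disjoint graphs.* For equal parameters this follows from minimality. Let $(s,g),(s',g')\in\mathcal G$ with $s<s'$, and put $\psi=y-g(\theta)$. On $\{\psi=0\}$,

$$X_{s'}\psi=(s'-s)Y\psi>0.$$

If the graph of $g'$ met $\{\psi=0\}$, then $\psi$ would take both signs on it. Its intersection with $\{\psi\ge0\}$ would be a nonempty proper closed subset that is forward invariant under $X_{s'}$. This contradicts minimality.

*The parameter is a Lipschitz function of the mean height.* For distinct pairs, $g-g'$ has constant sign, so the means $\bar g$ and $\bar g'$ differ. At a minimum point $\theta$ of $|g-g'|$ we have $dg=dg'$. The same covector $dy-dg$ therefore annihilates both $X_s(\theta,g(\theta))$ and $X_{s'}(\theta,g'(\theta))$. Subtracting gives

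$$|s-s'|\le C\min|g-g'|\le C|\bar g-\bar g'|,$$

where $C$ depends only on $X$, $Y$, $N$ and the tube.

Thus $\bar g$ determines the pair, and $s=f(\bar g)$ for a function $f$ that extends to a $C$-Lipschitz function on $[-1,1]$. The one-dimensional area formula gives

$$\int_{\mathbb R}\#f^{-1}(s)\,ds=\int_{-1}^1|f'|\le2C.$$

Since $N$ is arbitrary, $X_s$ has finitely many such graphs for almost every $s\in\mathbb R$.

It remains to check measurability. Invariance is a closed condition on $(X,g)$. Among invariant graphs, minimality is a $G_\delta$ condition: for each nonempty basic open set, every orbit must enter it within some common finite time. Hence the set of fields with infinitely many minimal graphs is Souslin. It is null by slicing. ∎

### 5. Proofs of the theorems

**A. Proof of Theorem 2 i).** The closed set $Z(x)$ contains the forward limit set of $x$. If $x$ is degenerate and satisfies the hypothesis, then $Z(x)$ contains a hyperbolic Floquet torus or, by Lemma S5, a closed orbit. By Lemma 1, only countably many nonzero ideals $I(x)$ arise. Choose a nonzero function in each. Their zero sets cover the states in question. ∎

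**B. Proof of Theorem 2 ii).** Let $X$ satisfy Lemma S2, and Lemma S1 for the countably many sets $\mathcal S$ defined in Step 2. Suppose that $x$ is degenerate and not on a closed orbit, and that its backward and forward limit sets contain closed orbits $\sigma^-$ and $\sigma^+$.

Since $x\notin\sigma^\pm$, there is a compact complex neighborhood $\mathcal N\subset\Omega$ of $\sigma^-\cup\sigma^+$ on which

$$\operatorname{Re}\sum_{i=1}^n(z_i-x_i)^2\ge c_0>0.\tag{S9}$$

Choose $p^\pm\in\sigma^\pm$ and functions $u^\pm$ as in (S3) or (S4), with $\tau$ rational in the latter case. Take their domains so small that these domains, and the flow lines used in (S4), lie in the interior of $\mathcal N$.

*Step 1: the functions $u^\pm$ depend on the field in a Lipschitz way.* Suppose that functions $u_{s,i}\to u_i$ solve the corresponding equations for $X_s$ on the same domains, with eigenvalues $\lambda_{s,i}\to\lambda_i$ or $\rho_{s,i}\to\rho_i$. Put $\varepsilon=|s|\sup_{\mathcal N}|Y|$.

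At an equilibrium, on a fixed polydisc,

$$(X-\lambda_i)u_{s,i}=(\lambda_{s,i}-\lambda_i)u_{s,i}+O(\varepsilon).$$

At a periodic point, $\partial_tu_{s,i}=O(\varepsilon)$ and $\phi^s_\tau=\phi_\tau+O(\varepsilon)$. So $u_{s,i}$ differs by $O(\varepsilon)$ from its restriction $v_s$ to $t=0$, and on a fixed polydisc

$$v_s(\rho u)-\rho_iv_s(u)=(\rho_{s,i}-\rho_i)v_s(u)+O(\varepsilon).$$

In both cases, the left side multiplies the coefficient of $u^m$ by a scalar. This scalar is zero for the monomial $u_i$. For all other monomials its modulus is at least $c(1+|m|)^{-\nu}$, by (S1).

The coefficient $c_{s,i}$ of $u_i$ tends to $1$, so the change of eigenvalue is $O(\varepsilon)$. Cauchy estimates for the other coefficients then give

$$u_{s,i}^\pm=c_{s,i}^\pm u_i^\pm+O(\varepsilon)\tag{S10}$$

on neighborhoods $V^\pm$ of $p^\pm$. These neighborhoods and the implied constant do not depend on $Y$, although the required smallness of $s$ does.

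*Step 2: degeneracy forces a matching condition.* By Section 3A and coherence, we may shrink $V^\pm$ so that the complexified sheaf $\mathcal I(x)$ is generated there by monomials in $u^\pm$. Choose rational times $t_-<0<t_+$ with $x(t_\pm)\in V^\pm$.

By (S2), the germ at $x$ of the complex zero set of $\mathcal I(x)$ is a union of proper coordinate subspaces for the functions $u^-\circ\phi_{t_-}$, and also for the functions $u^+\circ\phi_{t_+}$. Take one irreducible component. We obtain a nonempty index set $\Lambda$, an index $j$ and a small complex ball $U_0\ni x$ such that

$$u_j^+\circ\phi_{t_+}=0\quad\text{on}\quad U_0\cap\{u_i^-\circ\phi_{t_-}=0\ \text{ for all }i\in\Lambda\}.\tag{S11}$$

The set on the right contains $x$.

All domains can be chosen from a fixed countable family of coordinate balls. There are then countably many choices of domains, indices and rational times. For each choice, let $\mathcal S$ consist of the fields, holomorphic functions and eigenvalues that satisfy (S3) or (S4) at each end, together with (S11). We require the flows involved to be defined on the closures of the source balls and to map them into the target balls.

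That requirement is open, the eigenvalue equations are relatively closed, and (S11) is a $G_\delta$ condition. Hence $\mathcal S$ is Borel, where functions carry the topology of locally uniform convergence.

*Step 3: the matching condition cannot persist.* Fix $Y\in\mathcal D$. By Lemma S1, (S11) holds for $X_s$ along a sequence of nonzero $s\to0$, with functions $u_s^\pm\to u^\pm$.

By (S10) and the implicit function theorem, there are points $z_s=x(t_-)+O(\varepsilon)$ with $u^-_{s,i}(z_s)=0$ for all $i\in\Lambda$. Then (S11) gives

$$u^+_{s,j}\big(\phi^s_{t_+-t_-}(z_s)\big)=0.$$

Apply (S10) again and use variation of constants:

$$0=s\int_{t_-}^{t_+}\ell(t)\,Y(x(t))\,dt+O(\varepsilon)+o(s),\qquad\ell(t)=d\big(u_j^+\circ\phi_{t_+-t}\big)_{x(t)}.$$

The covector $\ell(t)$ never vanishes. Dividing by $s$ and passing to the limit yields

$$\Big|\int_{t_-}^{t_+}\ell(t)\,Y(x(t))\,dt\Big|\le C\sup_{\mathcal N}|Y|,\tag{S12}$$

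with $C$ independent of $Y\in\mathcal D$. By admissibility, (S12) extends to the tangential part of every real entire field.

Choose $v\in T_xM$ with $\ell(0)v\ne0$, and let $Y_L$ be the tangential part of $\exp\big(-L\sum_i(z_i-x_i)^2\big)v$. By (S9), the right side of (S12) is $O(e^{-c_0L})$. The arc passes through $x$ only at $t=0$, so by Laplace's method the left side is asymptotic to

$$\sqrt{\pi/L}\ \frac{|\ell(0)v|}{|X(x)|}.$$

This is a contradiction for large $L$. ∎

**C. Proof of Theorem 1.** Let $d\le3$, and let $x$ be degenerate with bounded forward trajectory. We first show the following alternative:

> Either the forward limit set of $x$ contains a closed orbit, or $d=3$ and $x$ lies on a minimal invariant analytic two-torus.

Choose a minimal set $K$ in the forward limit set. Its ideal $J$ contains $I(x)\ne0$. In Lemma S4, minimality gives $K_0=K$. Near $K$, the zero set of $J$ is therefore an analytic submanifold of dimension at most $d-1\le2$, tangent to $X$.

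If this dimension is at most one, $K$ is a closed orbit. If it is two, Schwartz's theorem shows that $K$ is a closed orbit or an analytic torus.

In the torus case, let $b(p)$ be the least order of vanishing at $p$ of an element of $I(x)$. This function is finite and upper semicontinuous, and it is invariant by (S2). By minimality, it equals a constant $b$ on $K$.

Let $g$ be a local equation of $K$ with nonzero differential. Every element of $I(x)$ is divisible by $g^b$, and near each point of $K$ some element is $g^b$ times a unit. Hence $Z(x)$ coincides with $K$ in a neighborhood of $K$. The trajectory lies in $Z(x)$ and accumulates on $K$, so $x\in K$. This proves the alternative.

For part i), Lemma 1 shows that the states in the first case form a thin set. By Lemma 2, those in the second case lie on countably many analytic tori. By Cartan's theorem, each of these is the zero set of a nonzero analytic function.

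For part ii), let a degenerate trajectory be bounded in both time directions, and apply the alternative to $X$ and to $-X$. Either the trajectory is dense in an analytic two-torus and $d=3$, or both of its limit sets contain closed orbits. In the latter case, Theorem 2 ii) shows that it is itself a closed orbit.

Conversely, an analytically embedded torus of dimension less than $d$ is the zero set of a nonzero analytic function. Every trajectory on it is therefore degenerate. ∎
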